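# Good sequential probability forecasting is not always possible for forecasters who do not share their data

Claude

*Autonomous unpublished manuscript*

## Abstract

A single randomizing forecaster can pass, on every sequence, any Borel test of next-day forecasts that the true probabilities pass. We show that this fails for two forecasters. Each forecasts his own binary sequence. A test of level $\alpha$ must accept the true forecasts given each forecaster's own past with probability at least $1-\alpha$, under every joint distribution.

For every $\alpha>0$ we construct such a test, using only the forecasts actually made. Suppose one member of a team is denied a fixed infinite set of the other's outcomes, or sees the other's outcomes only through independent noise of a fixed rate, or receives only finitely many messages about them. Then on some outcomes the team fails with probability arbitrarily close to one, even if its members share their random numbers. Conversely, with shared random numbers and a fixed schedule that eventually shows everyone every outcome, however late, the team can pass every Borel test almost as surely as its level promises.

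Our test depends on the infinite record. Against shared random numbers, no test that rejects in finite time can replace it. It follows that with two forecasters there is an event of probability zero that no betting strategy detects.

## 1 Introduction

Vovk and Shafer (2005) showed that a forecaster who knows nothing about a binary sequence can, by randomizing, defeat any betting strategy announced in advance. Their theorem and that of Sandroni (2003) extended Foster and Vohra's (1998) theorem on calibration. Shmaya (2008) went on to cover every Borel test that looks only at outcomes and next-day forecasts and is unlikely to reject the true probabilities. These results are usually read as saying that a record of next-day forecasts cannot distinguish knowledge from strategic ignorance. In this article we show that two records can.

In Section 2, we place several forecasters at different stations, each with his own binary sequence to forecast. The sequences may depend on one another in any way. In Section 3, we construct tests that honest forecasters pass under every joint distribution. Our main result, in Section 4, says that an ignorant team cannot guarantee any positive probability of passing these tests if one station's outcomes are obscured for another station's forecaster. The team may know the test, plan together, share its random numbers, and compute without limit. There is also a test that honest forecasters pass with probability one and that such a team cannot guarantee to pass with probability above $1/2$.

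In Section 5, we prove a converse. Among fixed schedules for sharing outcomes, those that let a team with common random numbers pass all tests of level zero, with probability arbitrarily close to one, are exactly those that withhold only finitely many outcomes. Among networks with fixed timetables, they are exactly those whose permanent links are strongly connected. The length of the delays is irrelevant. In Section 6, we draw a consequence for the foundations of probability: the equivalence between statistical tests and betting strategies breaks down as soon as there are two forecasters with different information.

Earlier authors found several ways around the theorems for a single forecaster, each at a price. Dekel and Feinberg (2006) and Olszewski and Sandroni (2009a) require the forecaster to submit his entire theory in advance. This abandons Dawid's (1984) prequential principle, by which only the forecasts actually made should count. Al-Najjar et al. (2010) and Sandroni and Shmaya (2013) restrict the distributions that may be true. Fortnow and Vohra (2009) limit the forecaster's computation, and Shmaya (2008) obtains a non-Borel test from the axiom of choice. Our tests are explicit, prequential, and valid for all distributions. Their price is a second station.

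Tests of several forecasters of the *same* sequence have also been studied. Al-Najjar and Weinstein (2008) and Feinberg and Stewart (2008) use an informed forecaster to expose the others. When nobody is informed, Feinberg and Stewart prevent manipulation at the cost of failing some informed forecasters, and Olszewski and Sandroni (2009b) prove a manipulability theorem. As far as we know, the effect of giving the forecasters different data has not been noticed.

The proof of our main result is elementary, and its two ingredients are known. One is the likelihood comparison that underlies Jeffreys's law, discussed in Appendix E of Vovk and Shafer's working paper. The other is Olszewski and Sandroni's (2009a) device of rejecting a theory when the outcomes leave a fixed path later than the theory expected. What is new is that the first ingredient makes one forecaster's record a usable substitute for the counterfactual forecasts needed by the second. Questioning two parties separately is also the idea behind multi-prover proofs (Ben-Or et al. 1988). Our converse is an application of a determinacy theorem of Shmaya (2011).

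## 2 Forecasting at several stations

Fix $k\ge2$. Nothing essential is lost by thinking of $k=2$.

**Forecasting Game with $k$ Stations**
**Players:** Sceptic, Forecasters $1,\dots,k$, Reality
**Protocol:**

> Sceptic announces a test $R$.
> The Forecasters agree on a strategy.
> FOR $n=1,2,\dots$:
> &emsp;Each Forecaster $i$ reports $p^i_n\in[0,1]$ to Sceptic.
> &emsp;Reality chooses $\omega_n=(x^1_n,\dots,x^k_n)\in\{0,1\}^k$.
> &emsp;Each Forecaster $i$ is shown $x^i_n$.

**Winner:** Sceptic wins if the record of all forecasts and outcomes belongs to $R$. Otherwise the Forecasters *pass*.

We call $x^i_1x^i_2\dots$ *stream* $i$ and $\omega=\omega_1\omega_2\dots$ the *path*. A *history* is a finite initial segment $h$ of a path. We write $|h|$ for its length and $h\mathbf 0$ for the path that continues it with zeros in every stream.

### 2.1 Tests

A *forecasting system* is a function $\varphi:\{0,1\}^*\to[0,1]$. Forecaster $i$ follows it if $p^i_n=\varphi(x^i_1\dots x^i_{n-1})$ for all $n$. Given a probability measure $P$ on paths, he is *honest* if he follows a forecasting system that is a version of

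$$P(x^i_n=1\mid x^i_1,\dots,x^i_{n-1}).$$

A *test* is a Borel set $R$ of records. It has *level* $\alpha$ if, for every $P$, the record of $k$ honest Forecasters falls in $R$ with $P$-probability at most $\alpha$. No restriction is placed on $P$. In particular, Sceptic may not assume that the streams are independent, or that they have the same distribution.

### 2.2 Teams

For our negative results we describe the Forecasters' strategy only by its effect. A *team* is a family $(\mu_\omega)$ of probability measures on sequences of forecasts, one for each path, such that

$$\text{the law of the forecasts for days }1,\dots,n\text{ depends only on }\omega_1,\dots,\omega_{n-1}. \tag{1}$$

This allows any form of joint randomization and any communication. The team's probability of passing on $\omega$ is computed under $\mu_\omega$.

We say that stream $i$ is *obscured* for Forecaster $j\ne i$ if there are a history $h_0$, an infinite set $T$ of days later than $|h_0|$, and a constant $C<\infty$ such that

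$$\mu_{\omega'}(A)\le C\mu_\omega(A) \tag{2}$$

whenever $A$ is a Borel event involving only Forecaster $j$'s forecasts, and $\omega$ and $\omega'$ extend $h_0$ and differ only in a single outcome $x^i_t$ with $t\in T$.

Here are some examples. In each, the Forecasters may use a *common seed*, a random object drawn before play and known to all of them but not to Reality.

1. The team is *silent*: each Forecaster uses only the seed and his own stream. Here $C=1$.

2. Forecaster $j$ uses the seed and all past outcomes except those of stream $i$ on a fixed infinite set of days, however sparse. Again $C=1$.

3. Forecaster $j$ uses the seed, the other streams, and a copy of stream $i$ in which each outcome has been flipped with probability $\eta\in(0,1/2]$, independently of everything else. Here $C=(1-\eta)/\eta$.

4. More generally, Forecaster $j$'s sequence of forecasts is differentially private with respect to single outcomes of stream $i$, in the sense of Dwork et al. (2006), with any finite privacy parameter.

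In the last three examples, Forecaster $i$ may know the whole past.

## 3 The challenge to the Forecasters

### 3.1 What a second station reveals

Suppose there is a drought at both stations. A forecaster has only a unit of probability to spread over the dates on which it may end, so the sufficiently late dates together receive almost none. Rain on such a date ought to count against him. But his record cannot show that the date was late. Once it rains, we never learn what he would have said on later dry days.

If it rains only at the first station, however, the second forecaster goes on forecasting the drought, and his record shows how much probability he had left. This counts against the first forecaster, provided the first did not give the date much more probability than the second did. If he did give it much more, then rain at both stations would have counted against the second forecaster.

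The two must speak before they know which of these things will happen. They can escape if the second forecaster finds out about the rain and changes his later forecasts, and this is what (2) prevents.

### 3.2 The tests

For any record, let $L^i_n$ be Forecaster $i$'s likelihood:

$$L^i_0:=1,\qquad L^i_n:=\begin{cases}L^i_{n-1}\,p^i_n&\text{if }x^i_n=1\\ L^i_{n-1}(1-p^i_n)&\text{if }x^i_n=0.\end{cases}$$

It decreases to a limit $L^i_\infty$. Set

$$a^i_t:=L^i_{t-1}\,p^i_t,\qquad r^i_t:=L^i_{t-1}-L^i_\infty .$$

The number $a^i_t$ is determined by the forecasts through day $t$ and the outcomes before day $t$. On every record, $r^i_t\to0$.

Let $h$ be a history, $i\ne j$, and $t>|h|$. Write $h[i,t]$ for the history of length $t$ that continues $h$ with zeros except for a 1 in stream $i$ on day $t$. Define $h[i,j,t]$ in the same way, with 1s in both streams $i$ and $j$ on day $t$. For $c>0$ we define two sets of records, one for a joint 1 and one for a solitary 1.

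- A record is in $J(i,j,h,c)$ if, for some $t>|h|$, streams $i$ and $j$ begin as in $h[i,j,t]$ and
$$a^j_t\le c\,a^i_t .$$

- A record is in $S(i,j,h,c)$ if, for some $t>|h|$, streams $i$ and $j$ begin as in $h[i,t]$, stream $j$ has only zeros after day $|h|$, and
$$a^j_t>c\,a^i_t\qquad\text{and}\qquad r^j_t\le c^2 .$$

Both sets are Borel, and both involve only stations $i$ and $j$.

**Lemma 1** *Let $P$ be any probability measure on paths, and suppose Forecasters $i$ and $j$ follow forecasting systems. If Forecaster $j$ is honest, $J(i,j,h,c)$ has probability at most $c$. If Forecaster $i$ is honest, $S(i,j,h,c)$ has probability at most $c$.*

**Proof** For $t>|h|$, let $A_t$, $B_t$, and $\rho_t$ be the values of $a^i_t$, $a^j_t$, and $r^j_t$ on the path $h\mathbf 0$. These are constants. When an outcome is zero, the likelihood falls by exactly the corresponding $a_t$, and so

$$\sum_{t>|h|}A_t\le1,\qquad \rho_t=\sum_{v\ge t}B_v .$$

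If the record enters $J$ or $S$ through day $t$, then $a^i_t=A_t$ and $a^j_t=B_t$. In the case of $S$ we also have $r^j_t=\rho_t$, because stream $j$ is then the same as in $h\mathbf 0$, and Forecaster $j$'s system looks at nothing else.

If Forecaster $j$ is honest, stream $j$ begins as in $h[i,j,t]$ with probability $B_t$. Hence

$$P(J)\le\sum_{t:\,B_t\le cA_t}B_t\le c .$$

If Forecaster $i$ is honest, stream $i$ begins as in $h[i,t]$ with probability $A_t$. Let $t_0$ be the first $t>|h|$ with $\rho_t\le c^2$. Then

$$P(S)\le\sum_{t\ge t_0:\,cA_t<B_t}A_t\le\frac{\rho_{t_0}}{c}\le c. \qquad ∎$$

There are countably many triples $(i,j,h)$. Fix positive weights $w(i,j,h)$ adding to $1/2$, and define two kinds of test.

- For $\alpha>0$, let $R_\alpha$ be the union over all triples of $J(i,j,h,c)\cup S(i,j,h,c)$, with $c=\alpha w(i,j,h)$.

- Let $R_0$ be the set of records that belong to $J(i,j,h,c)\cup S(i,j,h,c)$, with $c=w(i,j,h)$, for infinitely many triples.

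By Lemma 1, $R_\alpha$ has level $\alpha$. By Lemma 1 and the Borel–Cantelli lemma, $R_0$ has level zero. Neither test depends on the team or on what is obscured for whom.

## 4 When good forecasting is impossible

**Theorem 1** *Let $\alpha>0$ and $\delta>0$. For any team in which some stream is obscured for some Forecaster, there is a path on which the team passes $R_\alpha$ with probability at most $\delta$. The path can be chosen to contain only finitely many 1s.*

The hypothesis enters only through the following lemma. For the rest of this section, fix $i$, $j$, $h_0$, $T$, and $C$ as in (2).

**Lemma 2** *For every history $h$ extending $h_0$ and all $\gamma,\eta>0$, there is a day $t>|h|$ such that, on the path $h[i,t]\mathbf 0$, the probability that $r^j_t>\gamma$ is at most $\eta$.*

**Proof** Stream $j$ is the same in $h\mathbf 0$ and $h[i,t]\mathbf 0$. So on these two paths the inequality $r^j_t>\gamma$ defines the same event $A^{(t)}$ about Forecaster $j$'s forecasts. Since $r^j_t\to0$ on every record, $\mu_{h\mathbf 0}(A^{(t)})\to0$. Choose $t\in T$ later than $|h|$ with $\mu_{h\mathbf 0}(A^{(t)})\le\eta/C$, and apply (2). ∎

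**Proof of Theorem 1** Take an integer $K\ge2/\delta$, and set $h_1:=h_0$. For $\ell=1,\dots,K$, let $c_\ell:=\alpha w(i,j,h_\ell)$, and let $t_\ell$ be the day given by Lemma 2 for $h=h_\ell$, $\gamma=c_\ell^2$, and $\eta=1/K$. Then set

$$h_{\ell+1}:=h_\ell[i,j,t_\ell],\qquad \omega^{(\ell)}:=h_\ell[i,t_\ell]\mathbf 0 .$$

After $h_0$, the path $\omega^{(\ell)}$ has $\ell-1$ joint 1s and then a solitary 1. Before day $t_\ell$ it agrees with $\omega^*:=h_{K+1}\mathbf 0$.

Let $D_\ell$ be the set of forecast sequences for which $a^j_{t_\ell}\le c_\ell\,a^i_{t_\ell}$ when the path is $\omega^*$, and let

$$E_\ell:=D_\ell\setminus(D_1\cup\dots\cup D_{\ell-1}).$$

The $E_\ell$ are disjoint, so we can fix an $\ell$ with $\mu_{\omega^*}(E_\ell)\le1/K$. The event $E_\ell$ involves only forecasts through day $t_\ell$. By (1), it has the same probability under $\mu_{\omega^{(\ell)}}$.

Now let the path be $\omega^{(\ell)}$. If $D_m$ happens for some $m<\ell$, the record is in $J(i,j,h_m,c_m)$. If $D_\ell$ fails and $r^j_{t_\ell}\le c_\ell^2$, the record is in $S(i,j,h_\ell,c_\ell)$. So the team passes only if $E_\ell$ happens or $r^j_{t_\ell}>c_\ell^2$. The probability of this is at most $2/K\le\delta$. ∎

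Vovk and Shafer's asymptotic theorem concerns tests that the true probabilities pass almost surely. For a single forecaster these can be passed with probability as close to one as we please. This too fails for a team.

**Theorem 2** *For any team in which some stream is obscured for some Forecaster, there is a path on which the team passes the level-zero test $R_0$ with probability at most $1/2$.*

**Proof** Set $h_1:=h_0$. Given $h_1,\dots,h_\ell$, put

$$c_\ell:=w(i,j,h_\ell),\qquad \gamma_\ell:=2^{-\ell}\min(c_1^2,\dots,c_\ell^2).$$

Let $t_\ell$ be the day given by Lemma 2 for $h=h_\ell$, $\gamma=\gamma_\ell$, and $\eta=2^{-\ell}$. Let $D_\ell$ be the event $a^j_{t_\ell}\le c_\ell\,a^i_{t_\ell}$, and let $d_\ell$ be its probability on the path $h_\ell\mathbf 0$. Set

$$h_{\ell+1}:=\begin{cases}h_\ell[i,j,t_\ell]&\text{if }d_\ell\ge1/2\\ h_\ell[i,t_\ell]&\text{otherwise.}\end{cases}$$

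Let $\omega$ be the path extending all the $h_\ell$. It agrees with $h_\ell\mathbf 0$ before day $t_\ell$, so $D_\ell$ has probability $d_\ell$ on $\omega$.

Suppose $d_\ell\ge1/2$ for infinitely many $\ell$. By Fatou's lemma, with probability at least $1/2$ infinitely many of these $D_\ell$ happen. Each that happens puts the record in $J(i,j,h_\ell,c_\ell)$, so the record is then in $R_0$.

Suppose instead that $d_\ell<1/2$ for all $\ell\ge\ell_0$. Then stream $j$ has only zeros after day $|h_{\ell_0}|$. For $\ell\ge\ell_0$, set

$$\Delta_\ell:=L^j_{t_\ell-1}-L^j_{t_{\ell+1}-1}.$$

Before day $t_{\ell+1}$, the path $\omega$ agrees with $h_\ell[i,t_\ell]\mathbf 0$. By (1), $\Delta_\ell$ has the same law on these two paths. Since $\Delta_\ell\le r^j_{t_\ell}$ on every record, our choice of $t_\ell$ gives

$$\mu_\omega(\Delta_\ell>\gamma_\ell)\le2^{-\ell}.$$

By the Borel–Cantelli lemma, almost surely we have, for all large $\ell$,

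$$r^j_{t_\ell}=\sum_{m\ge\ell}\Delta_m\le\sum_{m\ge\ell}\gamma_m\le c_\ell^2 .$$

With probability at least $1/2$, infinitely many $D_\ell$ fail. Outside a null set, the record is then in infinitely many of the $S(i,j,h_\ell,c_\ell)$, and hence in $R_0$. ∎

For a silent team, the bound improves to $2^{-\lfloor k/2\rfloor}$. The proof obtains rejection from two stations alone. Apply it to choose streams 1 and 2, condition the seed on the event that this pair escapes rejection (if that has positive probability), apply it again to choose streams 3 and 4, and so on.

## 5 When good forecasting is possible

A *schedule* says, for each outcome $x^i_t$ and each Forecaster $j\neq i$, either that $j$ is shown the outcome at the end of a specified day $n\ge t$, or that he is never shown it. An outcome is *withheld* if some Forecaster is never shown it. A *strategy under the schedule* makes each forecast a measurable function of a common seed and the outcomes the Forecaster has seen.

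**Theorem 3** *Suppose a schedule withholds only a finite number $b$ of outcomes. For every test of level $\alpha\ge0$ and every $\epsilon>0$, there is a strategy under the schedule that passes with probability at least $1-2^b\alpha-\epsilon$ on every path. The same bound holds if Reality chooses each day's outcomes after seeing all forecasts for earlier days.*

When nothing is withheld, the bound is $1-\alpha-\epsilon$, just as for a single forecaster. When infinitely many outcomes are withheld, some Forecaster misses infinitely many outcomes of some one stream, and Theorems 1 and 2 apply to every strategy.

Without any sharing, a team can still pass a restricted class of tests. Say that $R$ *rejects in finite time* if every record in $R$ has a finite initial segment all of whose continuations are in $R$.

**Theorem 4** *If a test of level $\alpha$ rejects in finite time, then for every $\epsilon>0$ a silent team with a common seed can pass it with probability at least $1-\alpha-\epsilon$ on every path. The same bound holds if Reality sees all forecasts for earlier days.*

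Theorem 4 adapts the minimax arguments of Sandroni (2003) and Olszewski and Sandroni (2008) to our setting.

### 5.1 Plans

Both proofs use the same discretization. Fix a test $R$ of level $\alpha$ and a number $\epsilon>0$. For each $n$, choose a finite set $Q_n$ of strictly positive distributions on $\{0,1\}^k$ such that every distribution is within $\epsilon2^{-n}$ of one of them in total variation.

A *table* for day $n$ is a function $g_n$ from histories of length $n-1$ to $Q_n$. There are finitely many tables for each day. A *plan* is a sequence $g=(g_1,g_2,\dots)$ of tables. It defines a probability measure $P_g$ on paths, with the tables as its conditional distributions.

Let $\operatorname{rec}(g,\omega)$ be the record produced on $\omega$ by Forecasters who are honest for $P_g$. In this record, $p^i_n$ depends only on $g_1,\dots,g_n$ and $x^i_1,\dots,x^i_{n-1}$. In particular, $\operatorname{rec}$ is continuous.

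A *response* is a family $(\sigma_g)$ of probability measures on paths, one for each plan, such that the law of $\omega_1,\dots,\omega_n$ under $\sigma_g$ depends only on $g_1,\dots,g_{n-1}$. It is *pure* if each $\omega_n$ is a function of $g_1,\dots,g_{n-1}$. When the forecasts are computed from tables, any rule by which Reality chooses outcomes from earlier forecasts is a pure response. So is any fixed path.

**Lemma 3** *For every response there is a plan $g$ such that*
$$\sigma_g\{\omega:\operatorname{rec}(g,\omega)\in R\}\le\alpha+\epsilon .$$

**Proof** Once $g_1,\dots,g_{n-1}$ are chosen, the law of $\omega_1,\dots,\omega_n$ is determined. For each history $h$ of length $n-1$ with positive probability, choose $g_n(h)$ within $\epsilon2^{-n}$ of the conditional law of $\omega_n$ given $h$. Define $g_n$ arbitrarily elsewhere.

Coupling the two processes one day at a time shows that $\sigma_g$ and $P_g$ are within $\epsilon$ in total variation. Under $P_g$ the Forecasters are honest, and so the probability of rejection is at most $\alpha$. ∎

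**Proof of Theorem 4** Say that a record is *rejected by day $n$* if its first $n$ days force it into $R$. Let $Z_n$ be the set of probability measures on plans under which, for every pure response, the probability of rejection by day $n$ is at most $\alpha+\epsilon$.

Through day $n$ there are only finitely many plans and pure responses, and a mixture of pure responses is a response. Lemma 3 and von Neumann's minimax theorem therefore show that $Z_n$ is nonempty. The space of plans is compact and metrizable, and the $Z_n$ are weakly closed and decreasing. So some measure belongs to them all.

Let the seed be a plan drawn from this measure, and let each Forecaster forecast as if $P_g$ were true. This team is silent. Against any pure response, the event of rejection is the increasing union of the events of rejection by day $n$, and its probability is at most $\alpha+\epsilon$. ∎

### 5.2 Revising the plan as news arrives

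To prove Theorem 3, we let later tables depend on the outcomes that have been shared. We use the following result, which rests on Martin's (1998) theorem on Blackwell games.

> **Shmaya's theorem** (2011, Theorem 1.3). Two players alternately choose elements of a finite set, forever. Before each move, the mover learns which cell of a given partition contains the sequence of earlier moves. Suppose that neither player forgets his own moves or anything he has learned, that any two distinct plays are distinguished by the partitions at all sufficiently late stages, and that the winning set is Borel. Then the game has a value in behavioural strategies.

The finite set of moves may also vary with the stage. To see this, spell each move in binary and give the opponent public dummy moves, which do not affect the winner, between the digits. Shmaya points out that his theorem applies to a single forecaster who looks finitely far ahead, and our use of it is in the same spirit.

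**Proof of Theorem 3** Let $d(n)$ be the largest $m<n$ such that all outcomes of the first $m$ days, other than the withheld ones, are known to every Forecaster before day $n$. Then $d(n)$ is nondecreasing and tends to infinity. Consider this game.

**Planning Game**
**Players:** Planner, Reality
**Protocol:**

> FOR $n=1,2,\dots$:
> &emsp;Planner, knowing $g_1,\dots,g_{n-1}$ and $\omega_1,\dots,\omega_{d(n)}$, chooses a table $g_n$.
> &emsp;Reality, knowing $g_1,\dots,g_{n-1}$ and $\omega_1,\dots,\omega_{n-1}$, chooses $\omega_n$.

**Winner:** Reality wins if $\operatorname{rec}(g,\omega')\in R$ for at least one of the $2^b$ paths $\omega'$ that agree with $\omega$ outside the withheld positions.

Reality's winning set is Borel, nobody forgets anything, and every move is eventually seen by both players. So the game has a value.

Fix a behavioural strategy for Reality, and let $\sigma_g$ be the law of the path when Planner uses the fixed plan $g$. This is a response. Replacing the withheld outcomes by independent fair bits gives another response $(\sigma'_g)$. Take the plan $g$ that Lemma 3 provides for $(\sigma'_g)$. The winner does not depend on the withheld outcomes, and under $\sigma'_g$ each setting of them has conditional probability $2^{-b}$ given the rest of the path. Hence

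$$\sigma_g(\text{Reality wins})=\sigma'_g(\text{Reality wins})\le2^b\,\sigma'_g\{\omega:\operatorname{rec}(g,\omega)\in R\}\le2^b(\alpha+\epsilon).$$

So the value to Reality is at most $2^b(\alpha+\epsilon)$. Planner therefore has a behavioural strategy that holds her probability of winning to $2^b(\alpha+\epsilon)+\epsilon$ against all her strategies.

Let the seed be a sequence of independent uniform random numbers. Each Forecaster uses it to run Planner's strategy, entering zeros for the withheld outcomes and for any dummy moves by Reality. By the definition of $d(n)$, he can do this in time, and all the Forecasters obtain the same tables. Forecaster $i$ then computes $p^i_n$ from $g_1,\dots,g_n$ and his own actual stream.

A pure response with its withheld outcomes replaced by zeros is a strategy for Reality in the Planning Game. Whenever the actual record is in $R$, this strategy wins. The probability of rejection is thus at most $2^b(\alpha+\epsilon)+\epsilon$, and $\epsilon$ was arbitrary. ∎

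### 5.3 Messages

Instead of being shown outcomes, the Forecasters might decide for themselves what to tell one another. Suppose that at the end of each day they may send finite strings. A Forecaster's forecasts and messages, including his decision whether to send anything, are measurable functions of the common seed, his own past outcomes, and the dated messages he has received.

**Corollary 1** *Let $I$ be a nonempty proper subset of the Forecasters. Suppose that on every path, almost surely, only finitely many messages go from $I$ to its complement. Then the infimum over paths of the probability of passing is zero for each $R_\alpha$ with $\alpha>0$, and at most $1/2$ for $R_0$.*

**Proof** Call a message from $I$ to its complement a *crossing*, and fix $\delta>0$. We claim that there is a history $h_0$ such that, on every path extending $h_0$, the probability of a crossing after day $|h_0|$ is at most $\delta$.

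Otherwise every history $h$ would have a finite extension $h'$ for which the probability of a crossing on one of the days $|h|+1,\dots,|h'|$ exceeds $\delta$. Extending repeatedly, we would obtain a path on which there are infinitely many crossings with probability at least $\delta$, contrary to the hypothesis.

Modify the team by deleting all crossings after day $|h_0|$. In the modified team, every stream in $I$ is obscured, with $C=1$, for every Forecaster outside $I$. The paths supplied by the proofs of Theorems 1 and 2 extend $h_0$. On such a path, the original and modified teams produce the same record with probability at least $1-\delta$. Let $\delta\to0$. ∎

A *timetable* specifies, for each ordered pair $(i,j)$, the days on which $i$ may send one bit to $j$. Call the link from $i$ to $j$ *permanent* if there are infinitely many such days.

**Corollary 2** *If the permanent links form a strongly connected directed graph, then Forecasters with a common seed can pass any test of level $\alpha$ with probability at least $1-\alpha-\epsilon$ on every path, for any $\epsilon>0$. Otherwise the conclusion of Corollary 1 holds for all their strategies.*

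**Proof** If the graph is strongly connected, relay the outcomes to everyone, one outcome at a time, waiting for each link as long as necessary. This implements a schedule that withholds nothing, and Theorem 3 applies. If it is not, there is a nonempty proper set $I$ that no permanent link leaves. ∎

One bit a century in each direction is thus enough for two Forecasters. Unlimited communication in one direction is not, even with finitely many messages of any length in the other.

## 6 Discussion

### 6.1 Variations on the test

**Blaming an individual.** We may regard $J(i,j,h,c)$ as accusing Forecaster $j$ and $S(i,j,h,c)$ as accusing Forecaster $i$. By Lemma 1, $R_\alpha$ accuses an honest Forecaster with probability at most $\alpha$ even when his colleagues are dishonest, provided they follow forecasting systems chosen independently of the outcomes.

**Imperfect honesty.** The test does not rely on exact numerical agreement. Suppose the Forecasters follow systems whose likelihoods are always at least $1/M$ times the true probabilities of their own outcomes so far. The proof of Lemma 1 shows that $R_\alpha$ rejects them with probability at most $M\alpha$.

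**Nested information.** Let $k=2$, and keep only the triples with $(i,j)=(1,2)$. Lemma 1 remains true if an honest Forecaster 1 conditions on the past of both streams, for the probability of $h[1,t]$ is still at most $A_t$. So Theorems 1 and 2 also apply when one forecaster's information includes the other's, provided stream 1 is obscured for Forecaster 2.

**Finite samples.** Define $R_{\alpha,N}$ like $R_\alpha$, but require $t\le N$, require the zeros in stream $j$ only through day $N$, and replace $L^j_\infty$ by $L^j_N$. This test uses only $N$ days. Truncating the sums in Lemma 1 shows that it has level $\alpha$. On the path in Theorem 1, with probability at least $1-\delta$, the team fails $R_{\alpha,N}$ for *every* $N\ge t_\ell$. A single forecaster cannot be trapped in this way. For any sequence of tests of level $\alpha$, failure of all but finitely many is itself a test of level $\alpha$, and Shmaya's 2008 theorem applies to it.

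### 6.2 Can the test be a betting strategy?

Ville (1939) showed that any event of probability zero can be detected by a gambler who risks one unit and becomes infinitely rich when it happens. Vovk (2009) proved the prequential version. A Borel set of records of one forecaster that is null under every distribution is detected by a single strategy that bets against the announced forecasts. This is why nothing is lost, for one forecaster, by identifying tests with betting strategies.

With several stations it is less clear which bets are fair, because an honest Forecaster ignores information that Sceptic has. We can avoid the question by being generous. Call any sequence of nonnegative Borel functions $\mathcal K_n$ of the first $n$ days of the record a *capital process* if it satisfies Ville's inequality,

$$P\Bigl(\sup_n\mathcal K_n>c\Bigr)\le1/c\qquad\text{for all }c>0,$$

for every $P$ and honest Forecasters.

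**Corollary 3** *Although $R_0$ has level zero, no capital process is unbounded on every record in $R_0$. For $\alpha>0$, no test of level less than one that rejects in finite time contains $R_\alpha$.*

**Proof** If $\mathcal K$ were unbounded on $R_0$, then $\{\sup_n\mathcal K_n>4\}$ would be a test of level $1/4$ that rejects in finite time and contains $R_0$. By Theorem 4, a silent team could pass $R_0$ with probability at least $2/3$ on every path. This contradicts Theorem 2. The second statement follows in the same way from Theorems 4 and 1. ∎

Ruf et al. (2023) have exhibited composite hypotheses with null events that betting cannot detect. Corollary 3 finds this gap in the bare hypothesis that two forecasters are each correct about their own sequences.

### 6.3 Is the common seed really needed?

Theorem 4 explains why $R_\alpha$ has to look at the infinite record. But that theorem gives the Forecasters a common seed. A more literal doubling of Vovk and Shafer's game would give each Forecaster his own random number generator and let Reality see past forecasts. Then a test of fixed length suffices.

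**Theorem 5** *Let $k=2$ and $\alpha,\delta\in(0,1)$, and put $K=\lceil2/(\alpha\delta)\rceil$ and $N=K\lceil\log_2(2K/\alpha)\rceil$. There is a test of level $\alpha$, depending only on the first $2N$ days, with the following property. Against any two silent Forecasters with independent seeds, Reality has a deterministic strategy, using the forecasts of earlier days, that holds their probability of passing to $\delta$.*

The proof is in Appendix A.

### 6.4 The content of stochasticity

Vovk and Shafer concluded from their theorem that little is asserted when we say that a sequence is governed by some unknown distribution. They also suggested that forecasts which succeed whatever happens describe the past more than they predict the future.

Our results show how much of the past such forecasts must take into account. Forecasters who know the distribution pass our tests without exchanging a word. Ignorant ones who want a guarantee must keep hearing from one another forever, and must let their forecasts respond to outcomes that an honest forecaster would not use. An arbitrary sequence can be made to look stochastic to one observer, but arbitrary sequences cannot always be made to look jointly stochastic by observers who work apart.

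We have left two constants unsettled. We do not know whether another test of level zero can improve the bound $1/2$ in Theorem 2 for two stations, nor whether the factor $2^b$ in Theorem 3 is needed.

## A Independent random number generators

**Proof of Theorem 5** Divide the first $N$ days into $K$ blocks of length $m=\lceil\log_2(2K/\alpha)\rceil$. For $n\le N$, set $\kappa_n:=1$ if $p^2_n<1/2$ and $\kappa_n:=0$ otherwise. Write $\kappa=\kappa_1\dots\kappa_N$. The test rejects in either of two cases.

1. Stream 2 agrees with $\kappa$ throughout some block.

2. The two streams agree for the first $N$ days, stream 1 spells out $\kappa$ on the next $N$ days, and the product of the probabilities that Forecaster 1 gave to those $N$ outcomes is at most $\alpha/2$.

Suppose the Forecasters are honest. Given the past of stream 2, the probability that $x^2_n=\kappa_n$ is at most $1/2$. So case 1 has probability at most $K2^{-m}\le\alpha/2$. Moreover, $\kappa=f(x^2_1\dots x^2_N)$ for a fixed function $f$. In case 2, stream 1 continues with $f(x^1_1\dots x^1_N)$, and this continuation has conditional probability at most $\alpha/2$. So the test has level $\alpha$.

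Now take two silent Forecasters with independent seeds, and set $\eta:=\alpha\delta/2$. We construct a fixed string $z\in\{0,1\}^N$ for stream 2, one digit at a time. Once $z_1\dots z_{n-1}$ is chosen, the law of $\kappa_1\dots\kappa_n$ is determined. Call a value of this string *heavy* if its probability is at least $\eta$. Let $\Phi_\ell$ be the total probability of the heavy strings of length $\ell m$ that differ from $z$ somewhere in each of the first $\ell$ blocks. Thus $\Phi_0=1$. Every string counted in $\Phi_{\ell+1}$ extends one counted in $\Phi_\ell$.

If $\Phi_\ell=0$, fill the next block of $z$ with zeros. Otherwise choose a string $s$ counted in $\Phi_\ell$. On each day of the next block, if $s$ has a heavy extension by one digit, replace $s$ by that extension and append the same digit to $z$. If it has none, stop and fill the rest of the block with zeros.

The final $s$ has probability at least $\eta$. It either agrees with $z$ throughout the new block or has no heavy proper extension, so none of its probability is counted in $\Phi_{\ell+1}$. Hence $\Phi_{\ell+1}\le\Phi_\ell-\eta$ whenever $\Phi_\ell>0$. Since $K\eta\ge1$, we get $\Phi_K=0$. In other words, every value of $\kappa$ that avoids case 1 has probability less than $\eta$.

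Reality plays $z$ at both stations. She then plays $\kappa$, which she now knows, at station 1, and zeros at station 2. Given his seed and $z$, Forecaster 1 assigns probability greater than $\alpha/2$ to fewer than $2/\alpha$ continuations of length $N$. The list of these continuations is independent of $\kappa$. The Forecasters pass only if $\kappa$ is on the list and avoids case 1, and the probability of this is at most $(2/\alpha)\eta=\delta$. ∎
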